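\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\D}{\mathbf D}
\newcommand{\fh}{\widehat{\mathbf f}}
\newcommand{\R}{\mathbb R}
\newcommand{\sign}{\operatorname{sign}}

\title{Geometric Cascades of False Change Points in Trend Filtering of Piecewise Polynomial Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trend filtering of degree $r$ fits a spline, and the knots of the fit are often read as change points. We ask where these knots lie when the signal has a jump, or any other break that is rougher than a spline knot. For $r\le1$ the noiseless fit has boundedly many knots. For every $r\ge2$ we prove that the fit surrounds each such break with false change points of alternating sign. Their distances from the break grow geometrically until they are comparable to the length of the observation interval. The ratio $\rho_r$ is an explicit algebraic number that depends only on $r$, with $\rho_2=2.2966\ldots$ and $\log\rho_r\sim\pi^2/(2r^2)$. For every piecewise polynomial signal we determine the number of knots of the noiseless fit up to a bounded error as the penalty vanishes. The same cascade occurs in noisy data for all vanishing penalties down to the noise level. Consequently, no vanishing penalty makes the knots consistent in Hausdorff distance, even for a signal with a single jump and hence no staircase.
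\end{abstract}

\section{Introduction}

Total variation penalties turn the search for change points into a convex problem. Their higher order versions were developed by \citet{MvdG}, \citet{Steidl}, \citet{Kim} and \citet{Tib}, and are now known as trend filtering. Consider the model
\begin{equation}\label{model}
y_i=f(i/n)+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where the errors are independent $N(0,\sigma^2)$ variables and $f$ is a fixed piecewise polynomial of degree at most $r$ with change points $0<\omega_1<\cdots<\omega_J<1$. Let $\D$ be the difference matrix of order $r+1$. The trend filtering estimate is
\begin{equation}\label{tf}
\fh=\mathop{\rm argmin}_{\mathbf g\in\R^n}\ \tfrac12\|\mathbf y-\mathbf g\|_2^2+n^{r+1}\lambda\,\|\D\mathbf g\|_1 ,
\end{equation}
and the estimated change points are the points $i/n$ with $[\D\fh]_i\ne0$. With this scaling of the penalty, the noiseless counterpart of \eqref{tf} is
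\begin{equation}\label{pop}
g_\lambda=\mathop{\rm argmin}_{g}\ \tfrac12\int_0^1(f-g)^2+\lambda\,{\rm TV}\big(g^{(r)}\big).
\end{equation}

For $r=0$ the estimated change points are well understood. \citet{HL} gave conditions under which each true change point has an estimate nearby. \citet{RWa} traced distant false detections to staircases, that is, to consecutive changes of the same sign. For $r=1$ and continuous signals, \citet{RWb} argued heuristically that staircases are again the obstruction, and \citet{Lin} proved that true change points have estimates nearby. Explicit noiseless solutions for first and second order penalties are given by \citet{PS}. For general $r$, \citet{Gun} and \citet{OvdG} obtained risk bounds, which do not locate the knots.

\citet{MC} proposed to use trend filtering of arbitrary degree on signals that are \emph{discontinuous} at their change points. Their algorithm, PRUTF, modifies the dual solution path by fixing $r+1$ coordinates at each detection, and their analysis again singles out staircases as the source of false detections. Their setting raises a question about the estimate \eqref{tf} itself. When $r\ge1$, a jump has infinite penalty in \eqref{pop}, so the fit must imitate it with spline knots. How many knots does it use, and where does it put them?

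We have not found this question in the literature. One might expect about $r+1$ knots that close in on the jump as $\lambda\to0$. This is wrong for every $r\ge2$. Our results are the following.

\begin{itemize}
\item On each side of a jump, the knots of $g_\lambda$ form an asymptotically geometric sequence running from distance of order $\lambda^{1/(r+1)}$ to distance of order one. The ratio $\rho_r$ is the smallest root in $(1,\infty)$ of
\begin{equation}\label{Q}
Q_r(\rho)=\sum_{j=0}^{2r}\binom{2r}{j}\frac{(-1)^j}{1+\rho^{\,j+1}} .
\end{equation}
The same ratio appears at a discontinuity of any derivative of order less than $r$.
\item For every piecewise polynomial $f$, the fit $g_\lambda$ has $\Gamma(f)\log(1/\lambda)+O(1)$ knots, with the explicit constant $\Gamma(f)$ given in \eqref{Gamma}.
\item The cascade persists in model \eqref{model} whenever $\lambda\to0$ and $\liminf\sqrt n\,\lambda>0$. For every sequence $\lambda\to0$, one jump suffices to produce false change points far from all true ones.
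\end{itemize}

Geometric sequences of switching points are familiar in optimal control, where they accumulate at a finite time; see \citet{Fuller}, \citet{Robbins} and \citet{Wang}. The closest earlier work that we know is in approximation theory. For a single jump on the whole line, the dual of \eqref{pop} is the extremal problem of a Kolmogorov type inequality between $\|u\|_\infty$, $\|u^{(r)}\|_\infty$ and $\|u^{(r+1)}\|_2$. \citet{Arestov} solved such problems for $r+1\le3$, and we claim no novelty for the explicit quadratic solution in Example~\ref{ex}. Our argument covers all degrees, arbitrary signals on a finite interval, and noise, and it does not require solving the problem explicitly. It combines two classical ideas. One is to count the sign changes in a sequence of derivatives \citep{dBS,Elias,MPS}. The other is to compare a function with a tangent copy of an extremal spline \citep{Kol}.

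Section~\ref{s:not} sets up the dual problem. Section~\ref{s:E} constructs a self-similar dual solution, and Section~\ref{s:comp} shows that the dual solution generated by a break approaches it. Sections~\ref{s:pop} and~\ref{s:data} contain the main results, without and with noise. Section~\ref{s:disc} is a discussion, and the proofs are collected in Appendix A.

\section{Notations and Basic Concepts}\label{s:not}

\subsection{Notations}

We write $k=r+1$ and assume $r\ge2$, except in Remark~\ref{low}. Let $d_j\in\{0,\ldots,r\}$ be the lowest order of a derivative of $f$ that is discontinuous at $\omega_j$. We call $\omega_j$ \emph{rough} if $d_j<r$. Thus jumps and changes of slope are rough, and simple spline knots are not. Put
\begin{equation}\label{Gamma}
h_j=\lambda^{1/(k+d_j)},\qquad \Gamma(f)=\frac{2}{\log\rho_r}\sum_{j:\,d_j<r}\frac1{k+d_j}.
\end{equation}
The open intervals into which the change points divide $(0,1)$ are called blocks. The forward difference operator is $\Delta$. The letters $c$ and $C$ denote positive constants that do not depend on $\lambda$ or $n$.

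\subsection{The Dual Problem}

Let $u$ minimize $\|f-\lambda(-1)^ku^{(k)}\|_2$ over all $u\in H_0^k(0,1)$ with $|u|\le1$, and put $g=f-\lambda(-1)^ku^{(k)}$. The variational inequality for $u$ says that the distribution $g^{(k)}$ is nonnegative on $\{u>-1\}$ and nonpositive on $\{u<1\}$. It is therefore a measure, and $\int u\,dg^{(r)}={\rm TV}(g^{(r)})$. These are the optimality conditions of \eqref{pop}, so $g=g_\lambda$. We need a local and approximate form of them.

\begin{definition}
Let $I$ be an open interval, $F\in L^2_{\rm loc}(I)$ and $0\le\eta<1$. A function $u\in H^k_{\rm loc}(I)$ is an \emph{$\eta$-solution with source $F$} if
\[
(-1)^ku^{(2k)}+\mu=F^{(k)}
\]
for a locally finite signed measure $\mu$, where $|u|\le1+\eta$, and $\pm u\ge1-\eta$ on the support of $\mu^\pm$. The points of the support of $\mu$ are the \emph{knots} of $u$, and they carry the sign of $\mu$. A \emph{solution} is a $0$-solution, and a \emph{free solution} is a solution with source $0$.
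\end{definition}

The dual minimizer is a solution with source $f/\lambda$. Its measure is $\mu=g_\lambda^{(k)}/\lambda$, so its knots are those of $g_\lambda$. Sources matter only modulo polynomials of degree at most $r$, so this solution is free on each block. If $u$ has source $F$ and $b\neq0$, then $u(a+bx)$ has source $b^kF(a+bx)$. For two solutions $u_1,u_2$ we always have
\begin{equation}\label{mono}
(u_1-u_2)(\mu_1-\mu_2)\ge0 .
\end{equation}
Lemma~\ref{l:run} below shows that a free solution is a $C^{2k-2}$ spline of degree $2k-1$ with isolated knots.

\section{A Self-Similar Dual Solution}\label{s:E}

The cascade is described by an Euler spline on a geometric mesh. Such splines exist for every mesh ratio \citep{Mic}. Here the extrema must lie at the knots and have the right signs, and this restricts the ratio.

\begin{theorem}\label{t:E}
The function $Q_r$ in \eqref{Q} has a smallest root $\rho=\rho_r$ in $(1,\infty)$. There is a free solution $E$ on $(0,\infty)$ with the following properties.
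\begin{enumerate}
\item[(a)] $E(\rho x)=-E(x)$, $E(1)=1$, $E''(1)<0$, and $E'<0$ on $(1,\rho)$. The knots of $E$ are the points $\rho^i$, $i\in\mathbb Z$.
\item[(b)] At all but finitely many $x\in(1,\rho)$, the numbers $E'(x),\ldots,E^{(2k-1)}(x)$ are nonzero and have exactly $k$ sign changes.
\end{enumerate}
Moreover, $\log\rho_r\sim\pi^2/(2r^2)$ as $r\to\infty$.
\end{theorem}

See Appendix~\ref{p:E} for the proof. For $r=2$ the numerator of $Q_r$ is $\rho(\rho-1)^5(\rho^2+\rho+1)(\rho^4-2\rho^3-2\rho+1)$, which gives
\[
\rho_2=\frac{1+\sqrt3+\sqrt{2\sqrt3}}{2}=2.2966\ldots
\]
The next two values are $\rho_3\approx1.49$ and $\rho_4\approx1.27$. From now on $\rho$ stands for $\rho_r$.

\begin{example}\label{ex}
Let $r=2$. The first, second and fourth derivatives of $E(1+|x|/b)$ match at $0$. Its third derivative jumps by $2E'''(1)/b^3$, and its fifth derivative jumps upward. Up to sign, it is therefore the dual solution for a step of height $\delta$ on the whole line when $b^3=2\lambda|E'''(1)/\delta|$. The fit has infinitely many knots, namely $\pm b(\rho_2^{\,i}-1)$ for $i\ge0$, with $b\approx4.6\,|\lambda/\delta|^{1/3}$.
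\end{example}

\section{A Comparison Principle for Dual Solutions}\label{s:comp}

Property (b) of $E$, imposed at a single point, forces a free solution to follow $E$ from that point on.

\begin{definition}
A point $x_0$ is \emph{regular} for a free solution $u$ if $|u(x_0)|<1$ and the numbers $u'(x_0),\ldots,u^{(2k-1)}(x_0)$ are nonzero and have at most $k$ sign changes.
\end{definition}

\begin{theorem}\label{t:half}
Let $u$ be a free solution on $(0,\infty)$ with a regular point $x_0$, and let $A>0$ satisfy
\begin{equation}\label{A}
A^j\,|u^{(j)}(x_0)|>\sup_{x>0}|x^jE^{(j)}(x)|,\qquad j=1,\ldots,2k-1 .
\end{equation}
Then there are $b>0$ and a continuous increasing function $X$ such that
\[
u(x)=E\big(X(x)/b\big)\quad\text{and}\quad x\le X(x)\le x+A\qquad\text{for } x\ge x_0 .
\]
In particular, $|u(x)-E(x/b)|\le CA/x$ for $x\ge x_0$, where $C$ depends only on $r$.
\end{theorem}

A rough change point always creates a regular point.

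\begin{theorem}\label{t:line}
Let $0\le d<r$ and $\delta\ne0$. There is exactly one solution $U$ on $\R$ with source $\delta x_+^d$. It is even or odd, and all sufficiently small $x>0$ are regular for it.
\end{theorem}

These theorems are proved in Appendices~\ref{p:half} and~\ref{p:line}. Together they explain why the ratio depends neither on the size of the break nor on its order.

\section{False Change Points Without Noise}\label{s:pop}

We can now describe the knots of $g_\lambda$.

\begin{theorem}\label{t:pop}
Let $r\ge2$ and let $f$ be any piecewise polynomial of degree at most $r$.
\begin{enumerate}
\item[(a)] {\bf Locations.} Fix a rough change point $\omega_j$ and one of its two sides. There are constants $M,c,C$ and, for every small $\lambda$, a number $b>0$ with the following property. For each integer $i$ with $Mh_j\le b\rho^i\le c$, the fit $g_\lambda$ has a knot on that side whose distance $t_i$ from $\omega_j$ satisfies
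\[
|t_i-b\rho^i|\le C\big(h_j+(b\rho^i)^{r+3/2}\big).
\]
These knots are consecutive and alternate in sign. The jump of $g_\lambda^{(r)}$ at the $i$-th one has exact order $\lambda\,t_i^{-2r-1}$.
\item[(b)] {\bf Number.} As $\lambda\to0$, the number of knots of $g_\lambda$ is
\[
\Gamma(f)\log(1/\lambda)+O(1).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{p:pop}. No condition is placed on the signs of the changes.

\begin{remark}\label{low}
The restriction $r\ge2$ is sharp. For $r=0$, a free solution is convex near any point where it equals $1$, hence constant there, and similarly at $-1$. So no block contains a knot. For $r=1$, a block contains at most two knots. Indeed, knots are isolated by Lemma~\ref{l:run}. Between consecutive knots, $u$ is a cubic with values $\pm1$ and slope zero at both ends. It is thus either constant or has $u''\ne0$ at both ends. Two such pieces meeting at a knot must both be nonconstant, since $u\in C^2$. But then $u'''$ jumps upward at a maximum and downward at a minimum, which gives $\mu=-u^{(4)}$ the wrong sign.
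\end{remark}

\section{False Change Points in Noisy Data}\label{s:data}

On a grid and with noise, one knot may split into several nearby ones. We therefore group the estimated change points into \emph{runs}, that is, maximal strings of consecutive ones at which $\D\fh$ has the same sign. Let $V_n$ be the number of runs. It is a lower bound for the number of estimated change points.

\begin{theorem}\label{t:data}
In model \eqref{model} with $r\ge2$, let $\lambda=\lambda_n\to0$ and $\liminf\sqrt n\,\lambda_n>0$.
\begin{enumerate}
\item[(a)] {\bf Locations.} Let $\omega_j$ be rough and $\alpha>0$. There are $M,c>0$ such that, for all large $n$, the following holds with probability at least $1-\alpha$. On either side of $\omega_j$, consider the distances from $\omega_j$ to the estimated change points, restricted to $[Mh_j,c]$. Every interval $[s,\rho^2s]\subset[Mh_j,c]$ contains such a distance. If $t<t'$ belong to the same run, then $t'/t\le1+\alpha$. If $t$ ends a run and $t'$ begins the next, then $|t'/t-\rho|\le\alpha$.
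\item[(b)] {\bf Number.} If all change points are rough, then $V_n/\log(1/\lambda_n)\to\Gamma(f)$ in probability.
\end{enumerate}
\end{theorem}

The order $\lambda\asymp n^{-1/2}$ is the one at which the penalty $n^k\lambda$ matches the size of the Gaussian bridge $(\D\D^T)^{-1}\D\boldsymbol\varepsilon$, on which \citet{MC} base their stopping rule. At this level, $J$ jumps produce $(1+o_P(1))\,J\log n/(k\log\rho)$ runs. This is about $0.40\,J\log n$ for quadratic and $0.63\,J\log n$ for cubic trend filtering. Below this level the noise produces false detections by itself, and we obtain the following.

\begin{corollary}\label{cor}
Let $r\ge2$ and $\sigma>0$, let $f$ have a rough change point, and let $\lambda_n\to0$ be any deterministic positive sequence. For every $\alpha>0$ there is $c>0$ such that, for all large $n$, with probability at least $1-\alpha$ some estimated change point lies at distance at least $c$ from all true ones.
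\end{corollary}

Both results are proved in Appendix~\ref{p:data}.

\begin{remark}
Our results concern the exact minimizer \eqref{tf}, and we do not analyze the output of PRUTF. \citet[Sections 6 and 7]{MC} state that their modified algorithm is pattern consistent and also that it is a solution path of trend filtering. Their range of penalties has $\lambda\to0$ in our scaling. By Corollary~\ref{cor}, the two statements cannot both hold for $r\ge2$ if the solution path is understood to consist of exact minimizers.
\end{remark}

\section{Discussion}\label{s:disc}

From degree two onward, trend filtering has a deterministic source of false change points that does not involve staircases. Each rough break produces a geometric sequence of knots, and reducing the penalty makes the sequence longer. The distant knots are weak, since their sizes decay like $t^{-2r-1}$. This suggests filtering the knots before interpreting them, as \citet{Lin} do for $r=0$. Merging nearby knots cannot be enough, by Corollary~\ref{cor}.

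We have kept the signal fixed, and our constants depend on its spacings and jump sizes. With noise we have counted runs, and the number of estimated change points within a run remains to be determined.

\appendix
\section*{Appendix A}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\setcounter{subsection}{0}

\subsection{Preliminary Lemmas}

The first lemma is an inequality of Caccioppoli type. We also use its translated and rescaled forms.

\begin{lemma}\label{l:en}
Suppose that $w\in H^k_{\rm loc}(-2,2)$ and $(-1)^kw^{(2k)}+\nu=F^{(k)}$, where $\nu$ is a measure with $w\nu\ge0$. Then
\[
\|w\|^2_{H^k(-1,1)}+\int_{[-1,1]}w\,d\nu\le C\big(\|w\|^2_{L^2(-2,2)}+\|F\|^2_{L^2(-2,2)}\big).
\]
\end{lemma}

\begin{proof}
Take a smooth $0\le\chi\le1$ with compact support in $(-2,2)$ and $\chi=1$ on $[-1,1]$. Put $N_j=\|\chi^jw^{(j)}\|_{L^2(-2,2)}$. Integration by parts gives $N_j^2\le N_{j-1}N_{j+1}+CN_{j-1}N_j$ for $0<j<k$. By induction, $N_j\le\beta N_k+C_\beta N_0$ for $j<k$ and any $\beta>0$. Testing the equation with $\chi^{2k}w$ gives
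\[
N_k^2+\int\chi^{2k}w\,d\nu\le CN_k\sum_{j<k}N_j+C\|F\|_2\sum_{j\le k}N_j .
\]
Now take $\beta$ small.
\end{proof}

The same proof applies at the endpoints of $(0,1)$ to the dual minimizer $u$ extended by zero, because $\chi^{2k}u\in H_0^k(0,1)$ is a valid test function.

\begin{lemma}\label{l:comp}
Suppose that $F_n\to F$ in $L^2_{\rm loc}(I)$. Suppose also that on each relatively compact subinterval of $I$, $u_n$ is eventually an $\eta_n$-solution with source $F_n$, where $\eta_n\to0$. Then a subsequence converges in $C^{k-1}_{\rm loc}(I)$ to a solution with source $F$.
\end{lemma}

\begin{proof}
Since $u_n\mu_n\ge0$, Lemma~\ref{l:en} gives a subsequential limit $u$ with $|u|\le1$. On a compact subset of $\{u>-1\}$ we eventually have $\mu_n\ge0$. So the distribution $F^{(k)}-(-1)^ku^{(2k)}$ is nonnegative on $\{u>-1\}$. Likewise it is nonpositive on $\{u<1\}$.
\end{proof}

Applying this to dual minimizers on growing intervals shows that every source $F\in L^2_{\rm loc}(\R)$ has a solution on $\R$.

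\begin{lemma}\label{l:run}
For $k\ge2$, a free solution has at most $k$ knots in any interval on which $\mu$ has one sign. In particular, its knots are isolated.
\end{lemma}

\begin{proof}
Suppose that $\mu\ge0$ on an interval containing knots $x_0<\cdots<x_k$. These are double zeros of $u-1$. Hence the divided difference of $u$ on the $2k+1$ nodes $x_0,x_0,\ldots,x_{k-1},x_{k-1},x_k$ vanishes. It is also a nonzero multiple of $\int B\,d\mu$, where the B-spline $B$ is positive on $(x_0,x_k)$. So $\mu$ vanishes near $x_1$, a contradiction. Finally, $\mu$ has one sign near every point because $u$ is continuous.
\end{proof}

\subsection{Proof of Theorem~\ref{t:E}}\label{p:E}

In this proof $\rho=e^T>1$ is a variable. Let
\[
P(x)=(-1)^k\sum_{j=0}^{2k-1}\binom{2k-1}{j}\frac{(-x)^j}{1+\rho^j},\qquad\text{so that}\qquad P(x)+P(\rho x)=(-1)^{k+1}(x-1)^{2k-1}.
\]
Define $G=P$ on $[1,\rho]$ and extend it by $G(\rho x)=-G(x)$. The identity shows that $G\in C^{2k-2}$ and that $(-1)^{k+1}G^{(2k)}$ consists of atoms of sign $(-1)^i$ at the points $\rho^i$. Also,
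\[
G'(1)=(-1)^{k+1}(2k-1)Q_r(\rho).
\]

\emph{Zeros of the derivatives.} Put $Y_j(s)=e^{js}G^{(j)}(e^s)$, so that $Y_j(s+T)=-Y_j(s)$ and $Y_{j+1}=Y_j'-jY_j$. The function $Y_{2k-1}$ has sign $(-1)^{k+1}$ on $(0,T)$; set $s_{2k-1}=0$. Suppose that $Y_{j+1}$ has this sign on $(s_{j+1},s_{j+1}+T)$. Then $G^{(j)}(e^s)$ is strictly monotone there, and its right end value is $-\rho^{-j}$ times its left end value. Hence it has exactly one zero $s_j$ in the closed interval, and $s_j$ is interior. It follows that $Y_j$ has sign $(-1)^{k+1}$ on $(s_j,s_j+T)$. By induction,
\[
\sign Y_j(s)=(-1)^{k+1+\lfloor(s-s_j)/T\rfloor}\qquad\text{for } s\notin s_j+T\mathbb Z .
\]
Since $0<s_j-s_{j+1}<T$, the number of sign changes in $Y_1(s),\ldots,Y_{2k-1}(s)$ is $\lfloor s/T\rfloor-\lfloor(s-s_1)/T\rfloor$ away from these points.

The function $\Lambda=s_1/T$ is continuous in $T$, and $Q_r(\rho)=0$ exactly when $\Lambda$ is an integer. Suppose that $\Lambda=k$. Then the number of sign changes is $k$, and $G'<0$ on $(1,\rho)$. So $G(1)=\max|G|>0$. Also $G''(1)\ne0$, because $s_2\notin s_1+T\mathbb Z$. Hence $E=G/G(1)$ is a free solution satisfying (a) and (b). It remains to show that there is a smallest $T>0$ with $\Lambda\in\mathbb Z$, and that $\Lambda=k$ there.

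\emph{The first root.} Let $T\to0$. By downward induction on $j$, the functions $T^{j-2k+1}G^{(j)}(1+Tx)$ converge to the successive antiperiodic primitives of a square wave, that is, to multiples of the classical Euler splines. The zeros of successive Euler splines are at distance $1/2$. Hence $\Lambda\to k-1$.

Put $q=\pi/T$ and
\[
R(q)=\prod_{j=1}^{2k-1}(j^2+q^2)^{1/2},\qquad \phi(q)=\sum_{j=1}^{2k-1}\arctan(j/q).
\]
We have $\prod_{j=1}^{2k-1}(d/ds-j)\,Y_1=(-1)^{k+1}(2k-1)!\sum_i(-1)^i\delta_{iT}$. Taking Fourier series,
\begin{equation}\label{four}
Y_1(s)=\frac{2\,(2k-1)!}{T}\sum_{m=1,3,5,\ldots}\frac{\sin\big(mqs-\phi(mq)\big)}{R(mq)} .
\end{equation}
For $q\ge1$ and $k\ge3$, the equation $Y_1(s_1)=0$ gives
\begin{equation}\label{harm}
|\sin(\pi\Lambda-\phi(q))|\le\sum_{m=3,5,\ldots}\frac{R(q)}{R(mq)}\le\sum_{m=3,5,\ldots}\ \prod_{j=1}^5\Big(\frac{j^2+1}{j^2+m^2}\Big)^{1/2}<\frac12 .
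\end{equation}
Here the term $m=3$ is below $0.15$, and the other terms are below $211\,m^{-5}$. By continuity and the limit as $T\to0$,
\begin{equation}\label{lag}
|\Lambda-(k-1)-\phi(q)/\pi|<1/6\qquad\text{for }q\ge1 .
\end{equation}
The function $\phi$ decreases to $0$ and $\phi(1)>3\pi/2$. Define $q_0>q_1>1$ by $\phi(q_0)=\pi$ and $\phi(q_1)=7\pi/6$. For $q\ge q_0$, formula \eqref{four} gives $Y_1(0)<0$. So $\Lambda$ is not an integer in this range, and therefore stays below $k$. By \eqref{lag}, $k$ is the only possible integer value of $\Lambda$ on $[q_1,q_0]$, and $\Lambda>k$ at $q_1$. Hence there is a largest $q$ with $\Lambda\in\mathbb Z$. It lies in $(q_1,q_0)$ and has $\Lambda=k$.

As $k\to\infty$, the bound $\phi(q)\le7\pi/6$ at this root forces $q/k\to\infty$. Thus $\phi(q)\sim2k^2/q$, and the first sum in \eqref{harm} tends to zero. So $\phi(q)\to\pi$ and $T=\pi/q\sim\pi^2/(2k^2)$. \qed

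\subsection{Proof of Theorem~\ref{t:half}}\label{p:half}

Let $w$ be a $C^{2k-2}$ spline of degree at most $2k-1$ with isolated knots, and put $\nu=(-1)^{k+1}w^{(2k)}$. Call $w$ \emph{admissible} if $w\nu\ge0$. By \eqref{mono}, the difference of two free solutions is admissible. Let $S_w(x)$ be the number of sign changes, with zeros deleted, in
\[
w(x),\ w'(x),\ \ldots,\ w^{(2k-1)}(x+).
\]
We use the Budan--Fourier theorem in the following form. For a nonzero polynomial $p$, the function $S_p$ is nonincreasing and right-continuous, and it drops by at least $m$ at a zero of multiplicity $m$.

\begin{lemma}\label{l:S}
Let $w$ be admissible and $m\in\{k-1,k+1\}$. If $S_w(x)\le m$, then $S_w(y)\le m$ for all $y\ge x$.
\end{lemma}

\begin{proof}
An increase can occur only at a knot $t$. Let $p_-$ and $p_+$ be the adjacent pieces, so that $p_+-p_-=\beta(x-t)^{2k-1}$ with $\beta\ne0$. Their sequences of derivatives at $t$ differ only in the last entry. Hence $S_{p_+}(t)\le S_{p_-}(t)+1$.

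If $w(t)=0$, there is no increase: either $p_-=0$ and $S_w(t)=0$, or $S_w(t-)\ge S_{p_-}(t)+1$. Suppose that $w(t)\ne0$ and $S_{p_+}(t)=S_{p_-}(t)+1$. Then the last entry for $p_+$ is nonzero, and the last entry for $p_-$ is zero or has the opposite sign. Therefore
\[
\sign\beta=\sign p_+^{(2k-1)}=(-1)^{S_w(t)}\sign w(t).
\]
Admissibility says that $(-1)^{k+1}\beta w(t)>0$, so $S_w(t)\equiv k+1\pmod2$. Thus $S_w$ cannot pass from $m$ to $m+1$.
\end{proof}

\begin{lemma}\label{l:low}
Let $w$ be admissible and bounded on $(a,\infty)$. If $S_w(x_1)\le k-1$ for some $x_1>a$, then $w$ is constant on $[x_1,\infty)$.
\end{lemma}

\begin{proof}
We may take $a=0$. If $w$ has no knot beyond $x_1$, it is a bounded polynomial there. Otherwise one of the two pieces adjacent to such a knot has exact degree $2k-1$. Choose $x_2>x_1$ inside that piece so that $w,\ldots,w^{(2k-1)}$ are all nonzero at $x_2$. By Lemma~\ref{l:S}, $S_w(x_2)\le k-1$.

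Fix $b>2x_2$. For each knot $t\in(x_2,b)$ with $w(t)\ne0$, put $\pi_t=\nu(\{t\})/w(t)>0$. Let $\psi_b$ minimize
\[
\int_{x_2}^b\big(\psi^{(k)}\big)^2+\sum_t\pi_t\,\psi(t)^2
\]
subject to $\psi^{(j)}(x_2)=0$ and $\psi^{(j)}(b)=w^{(j)}(b)$ for $j<k$, and to $\psi=0$ at the remaining knots in $(x_2,b)$. By the Euler--Lagrange equation, $w_b=w-\psi_b$ is a spline whose knots are among those of $w$. At each of them, either $w_b(t)=0$ or $(-1)^{k+1}w_b^{(2k)}$ has mass $\pi_tw_b(t)$. So $w_b$ is admissible.

Take a smooth $0\le\chi\le1$ that vanishes on $[0,1/2]$ and equals $1$ near $1$. The competitor $\chi(x/b)w(x)$ has cost $O(b^{1-2k})$, by Lemma~\ref{l:en} on $(b/4,5b/4)$. Hence, as $b\to\infty$, the first polynomial piece of $\psi_b$ tends to zero together with all its derivatives. So $w_b\not\equiv0$ and $S_{w_b}(x_2)=S_w(x_2)\le k-1$ for large $b$.

Let $b'\le b$ be the right end of the last nonzero piece of $w_b$. That piece has a zero of multiplicity at least $k$ at $b'$. Thus $S_{w_b}(b'-)\ge k$, which contradicts Lemma~\ref{l:S}.
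\end{proof}

Say that $u_1$ \emph{dominates} $u_2$ at $x_0$ if $x_0$ is regular for $u_1$ and $|u_2^{(j)}(x_0+)|<|u_1^{(j)}(x_0)|$ for $1\le j\le2k-1$.

\begin{lemma}\label{l:tan}
Let $u_1,u_2$ be free solutions on $(a,\infty)$, and let $u_1$ dominate $u_2$ at some $x_0>a$. Then there is no $x>x_0$ with $u_1(x)=u_2(x)\in(-1,1)$ and $u_1'(x)=u_2'(x)$.
\end{lemma}

\begin{proof}
Put $w=u_1-u_2$. Domination gives $w'(x_0)\ne0$ and $S_w(x_0)\le k+1$. So $S_w\le k+1$ on $[x_0,\infty)$. A point $x$ as in the statement is not a knot. If $w\not\equiv0$ near $x$, its double zero gives $S_w(x)\le k-1$. Lemma~\ref{l:low} then makes $w$ vanish on $[x,\infty)$, a contradiction. Hence $w\equiv0$ near $x$. Since $w'(x_0)\ne0$, there is a knot $t\in(x_0,x)$ with $w(y)=\beta(t-y)^{2k-1}$, $\beta\neq0$, just to its left. There $S_w=2k-1>k+1$, because $k\ge3$. This is again a contradiction.
\end{proof}

We now prove the theorem. Put $\Psi(s)=E(e^s)$, and let $x>x_0$ satisfy $|u(x)|<1$. Constants in $[-1,1]$ are free solutions, and $u$ dominates them at $x_0$. So $u'(x)\ne0$ by Lemma~\ref{l:tan}. Choose $s$ with $\Psi(s)=u(x)$ and $\Psi'(s)u'(x)>0$, and define
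\[
a=x-\frac{\Psi'(s)}{u'(x)},\qquad v(y)=E\Big(e^s\,\frac{y-a}{x-a}\Big).
\]
Then $v$ is a free solution on $(a,\infty)$ with the same value and slope as $u$ at $x$.

If $a\le-A$, then $u$ dominates $v$ at $x_0$, by \eqref{A}. If $a>0$, then $v$ has a geometric sequence of regular points decreasing to $a$, along which $|v'|,\ldots,|v^{(2k-1)}|$ all tend to infinity. The derivatives of $u$ are bounded near $a$, so $v$ dominates $u$ at some point of $(a,x)$. Lemma~\ref{l:tan} excludes both cases. Therefore $-A<a\le0$, which means
\begin{equation}\label{speed}
\frac1{x+A}<\frac{u'(x)}{\Psi'(s)}\le\frac1x .
\end{equation}

On each component of $\{x>x_0:|u(x)|<1\}$ we can thus write $u=\Psi\circ\theta$, where $\theta$ stays in one interval of monotonicity of $\Psi$ and $1/(x+A)\le\theta'\le1/x$. The lower bound forces the component to have a finite right end $t$, where $|u(t)|=1$ and $u'(t)=0$. Since $\Psi''\ne0$ at the extrema of $\Psi$, it also gives $|u'(x)|\ge c(t-x)$ just to the left of $t$. So $u''(t)\ne0$, and a new component starts at $t$. The upper bound shows that successive endpoints have ratio at least $\rho$, so they do not accumulate.

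Hence $\theta$ extends to a continuous increasing function on $[x_0,\infty)$ with $u=\Psi\circ\theta$. By \eqref{speed}, $\theta(x)-\log x$ is nonincreasing and $\theta(x)-\log(x+A)$ is nondecreasing. Write their common limit as $-\log b$ and take $X=be^\theta$. The last assertion follows because $\Psi$ is Lipschitz. \qed

\medskip
We record a stability property. If a free solution is uniformly close enough to $u$ near the regular point $x_0$, it is a polynomial of degree at most $2k-1$ on a fixed neighbourhood of $x_0$. All its derivatives at $x_0$ are then close to those of $u$. So $x_0$ remains regular, and \eqref{A} holds with the same $A$.

\subsection{Proof of Theorem~\ref{t:line}}\label{p:line}

Existence was noted after Lemma~\ref{l:comp}. If $w$ is the difference of two solutions, then \eqref{mono} and Lemma~\ref{l:en} give $\int_{-L}^L(w^{(k)})^2=O(L^{1-2k})$. So $w$ is a bounded polynomial, that is, a constant.

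Modulo a polynomial, the source is $\frac\delta2x^d\sign x$. Hence, if $U$ is a solution, so is $(-1)^{k+d+1}U(-x)$. By Lemma~\ref{l:run} and the continuity of $U$, the function $U$ is a polynomial on each of two intervals $(-\beta,0)$ and $(0,\beta)$. Thus
\[
U^{(j)}(0-)=(-1)^{k+d+1+j}\,U^{(j)}(0+),\qquad j\ge1 .
\]
The function $(-1)^kU^{(k)}-\delta x_+^d$ is of class $C^{k-2}$, because its $k$-th derivative is a measure. So, among the orders $j\le2k-2$, the derivative $U^{(j)}$ jumps at $0$ exactly when $j=k+d$. Here we use $d\le k-2$. It follows that $U^{(k+d)}(0+)\ne0$, and that $U^{(j)}(0+)=0$ for the other $k-2$ indices $j\in\{1,\ldots,2k-2\}$ with the parity of $k+d$.

The sequence $U'(0+),\ldots,U^{(2k-1)}(0+)$ therefore has at most $k+1$ nonzero terms and at most $k$ sign changes. By right-continuity, the number of sign changes is the same at all small $x>0$. Lemma~\ref{l:low}, applied at $x$ to $U(\cdot)-U(x)$, shows that this number is at least $k$. Hence all the remaining $k+1$ terms are nonzero, including $U^{(2k-1)}(0+)$. So $U$ has exact degree $2k-1$ on $(0,\beta)$, and all small $x>0$ are regular.

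By Theorem~\ref{t:half}, $U$ takes both values $\pm1$. No nonzero constant can be added to it, which proves uniqueness and hence symmetry. \qed

\subsection{Proof of Theorem~\ref{t:pop}}\label{p:pop}

(a) Move $\omega_j$ to the origin and write $d=d_j$, $h=h_j$. By reflection it suffices to treat the right side. Choose $L>0$ so that $[-2L,2L]$ contains no other change point and no endpoint of the domain. On this interval, $f=\sum_{l=d}^r\delta_lx_+^l$ modulo a polynomial, with $\delta_d\ne0$. Let $u$ be the dual minimizer. Then $u(hx)$ has source
\[
F_\lambda(x)=\sum_{l=d}^r\delta_l\,h^{l-d}x_+^l .
\]
Let $U_\lambda$ be a solution on all of $\R$ with this source. By Lemma~\ref{l:comp} and Theorem~\ref{t:line}, $U_\lambda\to U$ locally uniformly. So Theorem~\ref{t:half} applies to $U_\lambda$ for all small $\lambda$, with fixed $x_0$ and $A$. Put $v(x)=U_\lambda(x/h)$. There is $b>0$ such that $|v(x)-E(x/b)|\le Ch/x$ for $x\ge x_0h$. Moreover, whenever $b\rho^i\ge(x_0+A)h$, there is a point
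\[
a_i\in[b\rho^i-Ah,\ b\rho^i]\qquad\text{with}\qquad v(a_i)=(-1)^i .
\]

The functions $u$ and $v$ have the same source on $(-2L,2L)$. By \eqref{mono} and Lemma~\ref{l:en}, $w=u-v$ satisfies $\|w^{(k)}\|_{L^2(-L,L)}\le C$. Since $|u|\le1$, we have $(-1)^iw(a_i)\le0$. So $w$ has a zero in every interval $[a_i,a_{i+1}]$. For $Ch\le x\le\rho^{-2k-1}L$, it therefore has $k$ distinct zeros in $[x,\rho^{2k+1}x]$. Rolle's theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{sv}
|w^{(l)}(x)|\le Cx^{k-l-1/2},\qquad 0\le l<k .
\end{equation}
In particular, $|u(x)-E(x/b)|\le C(h/x+x^{k-1/2})$ in this range.

Let $Mh\le b\rho^i\le c$ and $\tilde u(x)=(-1)^iu(b\rho^ix)$. If $M$ is large and $c$ is small, then $\tilde u$ is as close to $E$ as we wish, uniformly on $[\rho^{-1},\rho]$. By Lemma~\ref{l:comp}, it is then also close in $C^2$ on $W=[\rho^{-1/2},\rho^{1/2}]$. Thus $\tilde u''\le E''(1)/2<0$ on a fixed neighbourhood of $1$, and $|\tilde u|<1$ on the rest of $W$. So $\tilde u$ has at most one knot in $W$, and such a knot is positive. It has at least one, because on $W$ the function $E$ is at a positive distance from the polynomials of degree at most $2k-1$.

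Let $t_i$ be the corresponding knot of $u$. The windows $b\rho^iW$ are adjacent, so these knots are consecutive and alternate in sign. Since $u'(t_i)=v'(a_i)=0$, the bound on $\tilde u''$ and \eqref{sv} give
\[
|t_i-a_i|\le C(b\rho^i)^2|u'(a_i)|=C(b\rho^i)^2|w'(a_i)|\le C(b\rho^i)^{k+1/2}.
\]
This proves the bound on the locations. The two polynomial pieces of $\tilde u$ on $W$ are close to those of $E$. So $|\mu(\{t_i\})|$ has exact order $t_i^{1-2k}$, and the claim about the jumps follows from $g_\lambda^{(k)}=\lambda\mu$.

\medskip
(b) The windows in part (a) contain $\log(1/h_j)/\log\rho+O(1)$ knots on each side of each rough change point. These numbers add up to $\Gamma(f)\log(1/\lambda)+O(1)$. We show that the rest of $[0,1]$ contains $O(1)$ knots.

Within distance $O(h_j)$ of a rough change point, Lemma~\ref{l:en} with the source $F_\lambda$ gives $|u'|\le C/h_j$. At a fixed positive distance from all change points, it gives $|u'|\le C$, up to and including the endpoints. Near a change point $\omega$ that is not rough, $f^{(k)}$ is a point mass of some sign $s$. The function $w=u-s$ and the measure $\nu=\mu-f^{(k)}/\lambda$ satisfy $w\nu\ge0$ there. So Lemma~\ref{l:en} with $F=0$ again gives $|u'|\le C$.

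Hence the variation of $u$ outside the windows is bounded uniformly in $\lambda$. Between knots of opposite sign, $u$ varies by $2$, so there are $O(1)$ changes of sign. By Lemma~\ref{l:run}, there are $O(1)$ knots. \qed

\subsection{Proofs of Theorem~\ref{t:data} and Corollary~\ref{cor}}\label{p:data}

\emph{Step 1: removing the noise.} The optimality conditions of \eqref{tf} are $\fh=\mathbf y-n^k\lambda\D^T\gamma$, where $|\gamma_i|\le1$, and $\gamma_i=\sign[\D\fh]_i$ whenever $[\D\fh]_i\ne0$. Put
\[
\xi=(n^k\lambda)^{-1}(\D\D^T)^{-1}\D\boldsymbol\varepsilon,\qquad z=\gamma-\xi,
\]
and extend these vectors by zero to $\mathbb Z$. With $f_i=f(i/n)$,
\begin{equation}\label{disc}
(-1)^k\Delta^{2k}z_{i-k}+\frac{[\D\fh]_i}{n^k\lambda}=\frac{\Delta^kf_i}{n^k\lambda},\qquad 1\le i\le n-k .
\end{equation}
Let $\Pi$ be the orthogonal projection of $\R^n$ onto the polynomials of degree at most $r$. Then
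\begin{equation}\label{xi}
(-1)^kn^k\lambda\,\Delta^k\xi_{i-k}=[\boldsymbol\varepsilon-\Pi\boldsymbol\varepsilon]_i,\qquad1\le i\le n.
\end{equation}
The partial sums of the right side are uniformly $O_P(\sqrt n)$, by Kolmogorov's maximal inequality and $\|\Pi\boldsymbol\varepsilon\|_2=O_P(1)$. Summing $k-2$ more times gives $n\max_i|\Delta\xi_i|=O_P(1/(\sqrt n\lambda))=O_P(1)$. So we can fix $K$ such that
\begin{equation}\label{K}
\max_i|\Delta\xi_i|\le K/n
\end{equation}
with probability at least $1-\alpha$ for all large $n$.

From here on, we consider an arbitrary sequence of noise vectors satisfying \eqref{K}. Since the sequence is arbitrary, the bounds below hold uniformly over this event for large $n$.

\medskip
\emph{Step 2: neighbouring dual coordinates are close.} We claim that $\Delta\gamma_{i_n}\to0$ whenever $i_n/n$ stays in a compact subset of $(0,1)$. Pass to a subsequence along which $\gamma_{i_n+l}\to\zeta_l$ for every $l\in\mathbb Z$. By \eqref{disc}, \eqref{K} and $n^k\lambda\to\infty$, we have $(-1)^k\zeta_l\Delta^{2k}\zeta_{l-k}\le0$. Summing by parts over $|l|\le N$ gives
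\[
\sum_{l=-N}^{N-k}(\Delta^k\zeta_l)^2\le C\sum_{||l|-N|\le k}|\Delta^k\zeta_l| .
\]
The right side is bounded, so $\Delta^k\zeta$ is square summable. Then the right side tends to zero, so $\Delta^k\zeta=0$. Being bounded, $\zeta$ is constant, and the claim follows.

\medskip
\emph{Step 3: passage to $\eta$-solutions.} Let $B_m$ be the cardinal B-spline of order $m$ with support $[-m/2,m/2]$. Define
\[
u_n(x)=\sum_iz_iB_{2k}(nx-i),\qquad F_n(x)=\lambda^{-1}\sum_{i=1}^nf_iB_k(nx-i+k/2).
\]
On $(0,1-r/n)$, equation \eqref{disc} says exactly that
\[
(-1)^ku_n^{(2k)}+\mu_n=F_n^{(k)},\qquad \mu_n=\frac{n^{k-1}}{\lambda}\sum_i[\D\fh]_i\,\delta_{i/n}.
\]
The function $u_n$ is a local average of $z$. Let $[x_*-s,x_*+s]\subset(0,1)$ with $Ks<1$. By Step 2 and \eqref{K}, the function $u_n+\xi_{\lfloor nx_*\rfloor}$ is an $\eta$-solution on $(x_*-s,x_*+s)$ with source $F_n$ and
\begin{equation}\label{eta}
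\eta=Ks+o(1).
\end{equation}
Its knots are the estimated change points.

Let $\omega_j$ be rough, $h=h_j$, and $v_n(x)=u_n(\omega_j+x)+\xi_{\lfloor n\omega_j\rfloor}$. Since $nh\to\infty$, the source of $v_n(hx)$ converges in $L^2_{\rm loc}$, modulo polynomials, to a nonzero multiple of $x_+^{d_j}$. Lemma~\ref{l:comp} and Theorem~\ref{t:line} give $v_n(h\,\cdot)\to U$ locally uniformly. Similarly, if $h\le s_n\to0$, a subsequence of $v_n(s_n\,\cdot)$ converges locally uniformly on $(0,\infty)$ to a free solution. We treat the right side of $\omega_j$; the left side is symmetric.

\medskip
\emph{Step 4: all intermediate scales.} For a continuous function $v$, put
\[
\kappa_v(s)=\inf_{b>0}\ \sup_{1\le x\le\rho^2}|v(sx)-E(x/b)| .
\]
Fix a regular point $x_E$ of $E$. Each function $E(\cdot/b)$ has a regular point of the form $b\rho^ix_E$ in $[\rho^{1/2},\rho^{3/2}]$. The stability property in Appendix~\ref{p:half} holds at these points uniformly in $b$. By Theorem~\ref{t:half} and scaling, there are $\beta_0,C>0$ such that every free solution $v$ on $(0,\infty)$ satisfies
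\begin{equation}\label{attr}
\kappa_v(s)\le\beta_0\quad\Longrightarrow\quad\kappa_v(s')\le Cs/s'\ \text{ for all } s'\ge\rho^2s .
\end{equation}

Fix $0<\beta\le\beta_0$. By Theorems~\ref{t:half} and~\ref{t:line}, there is $M\ge1$ with $\kappa_U(s)<\beta/2$ for $s\ge M$. Let $s_n$ be the first $s\ge Mh$ with $\kappa_{v_n}(s)\ge\beta$, or $\infty$ if there is none. Convergence to $U$ gives $s_n/h\to\infty$. Suppose that $s_n\to0$ along a subsequence. A limit $v$ of $v_n(s_n\,\cdot)$ is then a free solution with $\kappa_v(s)\le\beta$ for all $s<1$ and $\kappa_v(1)\ge\beta$. Letting $s\to0$ in \eqref{attr} gives $\kappa_v(1)=0$, a contradiction. Hence, for some $c>0$ and all large $n$,
\begin{equation}\label{all}
\kappa_{v_n}(s)<\beta\qquad\text{for } Mh\le s\le c .
\end{equation}
By \eqref{eta}, we may decrease $c$ so that $\eta<\beta$ on all the corresponding windows $[s,\rho^2s]$.

\medskip
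\emph{Step 5: proof of part (a).} Fix a small $\tau>0$, and take $\beta$ small in terms of $\tau$. Consider a window $[s,\rho^2s]$ and a value of $b$ witnessing \eqref{all}. Call $sb\rho^i[1-\tau,1+\tau]$ its $i$-th cell. At a knot $x$ in the window we have $|E(x/(sb))|\ge1-2\beta$. So every such knot lies in a cell, and the knots in the $i$-th cell have sign $(-1)^i$. Conversely, every cell contained in the window contains a knot, because on $[1-\tau,1+\tau]$ the function $E$ is at a positive distance from the polynomials of degree at most $2k-1$. In particular, each window contains a knot.

Given a knot $t$, use the window with $s=t\rho^{-1/2}$. It meets exactly two cells and contains both. The first contains $t$. The second contains a knot, and all its knots have the sign opposite to that of $t$. So the run of $t$ ends before $t(1+O(\tau))$, and the next run begins at $t\rho(1+O(\tau))$. Part (a) follows on taking $\tau$ small and enlarging $M$.

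\medskip
\emph{Step 6: proof of part (b).} By part (a), the number of runs at distances in $[Mh_j,c]$ on one side of $\omega_j$ is
\[
(1+O(\alpha))\,\frac{\log(1/h_j)}{\log\rho}+O(1).
\]
Since $\alpha$ is arbitrary, it suffices to show that there are $O(1)$ other runs. Between knots of opposite sign, an $\eta$-solution with $\eta\le1/2$ varies by at least $1$. Lemma~\ref{l:en} gives $|u_n'|\le C/h_j$ within distance $Mh_j$ of $\omega_j$. Applied on short intervals, where $\eta\le1/2$ by \eqref{eta}, it also bounds $u_n$ in $H^k$ on every compact subset of a block. So only neighbourhoods of $0$ and $1$ remain, and by symmetry we consider $0$.

Take $a>0$ with $3a<\min(\omega_1,1/K)$. Let $\chi\ge0$ be smooth, equal to $1$ on $(-\infty,a]$ and to $0$ on $[2a,\infty)$, and write $\chi_i=\chi(i/n)$. We have $z_i=0$ for $i\le0$, and $z_i[\D\fh]_i\ge0$ for $1\le i\le3an$. Multiplying \eqref{disc} by $\chi_iz_i$ and summing by parts gives
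\[
\sum_i\Delta^kz_i\ \Delta^k(\chi z)_i\le0 .
\]
The B-spline coefficients of $u_n^{(l)}$ are the numbers $n^l\Delta^lz_i$. By the local linear independence of B-splines, the $H^k$ bound on $[a/2,3a]$ yields
\[
\sum_{an-k\le i\le2an+k}(\Delta^lz_i)^2=O(n^{1-2l}),\qquad 0\le l\le k .
\]
Hence the terms with $i>an-k$ in the previous inequality contribute $O(n^{1-2k})$. It follows that $\sum_{i\le an-k}(\Delta^kz_i)^2=O(n^{1-2k})$. Repeated summation gives $\Delta z_i=O(1/n)$, and so $\Delta\gamma_i=O(1/n)$, for $i\le an-k$. Thus there are $O(1)$ runs near $0$. \qed

\begin{proof}[Proof of Corollary~\ref{cor}]
If the claim fails, there are $\alpha>0$, a subsequence of sample sizes and numbers $c_n\to0$ such that the stated probability, with $c_n$ in place of $c$, is below $1-\alpha$. We may assume that $\sqrt n\lambda_n$ converges in $[0,\infty]$ along this subsequence. A positive limit contradicts Theorem~\ref{t:data}(a), applied with a small fixed $s$.

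Suppose that $\sqrt n\lambda_n\to0$, and fix a closed interval inside a block. If it contains no estimated change point, then $z$ is a polynomial of degree at most $2k-1$ there, by \eqref{disc}. Take a difference of order $2k$ inside the interval, with step $\ell=\lfloor an\rfloor$ and $a>0$ small. It annihilates $z$, so its value $Z_n$ on $\xi$ equals its value on $\gamma$. Thus $|Z_n|\le4^k$.

On the other hand, \eqref{xi} shows that, up to sign, $n^k\lambda_nZ_n$ is the linear combination of consecutive errors whose weights are the coefficients of
\[
(x^\ell-1)^k(1+x+\cdots+x^{\ell-1})^k .
\]
The first factor removes $\Pi\boldsymbol\varepsilon$. The first $\ell$ weights are $\pm\binom{i+k-1}{k-1}$, $0\le i<\ell$. So $Z_n$ is centred Gaussian with standard deviation at least $c\sigma/(\sqrt n\lambda_n)\to\infty$. The interval therefore contains an estimated change point with probability tending to one, a contradiction.
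\end{proof}

\renewcommand\refname{Bibliography}
\end{document}
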